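\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\Pwl}{\mathrm{Pwl}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title[Oversampling in the Infinite Group Problem]{Oversampling in\\ Gomory and Johnson's Infinite Group Problem.\\ Lower Bounds for the $k$-Dimensional Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fine a grid is needed to test a continuous piecewise linear cut-generating function for the $k$-row infinite group problem. Over the standard triangulation of the plane with vertex set $\frac1q\Z^2$, it follows from work of Hildebrand, K\"oppe, and Xu that the restriction to $\frac1{3q}\Z^2$ determines whether such a function is valid, minimal, extreme, or a facet. We show that with $k$ rows the oversampling factor $3$ has to be replaced by a number that is at least doubly exponential in $k$. Let $k\ge3$, and let $\T$ be any triangulation with vertex set $\Z^k$ that is invariant under integer translations and under $x\mapsto-x$. If, for all $q$ and all functions over $\frac1q\T$, validity on $\frac1{mq}\Z^k$ implies validity on $\R^k$, then $\log m=\Omega(2^k/k^2)$. For the standard triangulation of $\R^k$, the least such $m$ satisfies $\log m=k^{(1/2+o(1))k}$, and the least $m$ that does the same for minimality satisfies $\log m=2^{\Theta(k)}$. For every unimodular $\T$ as above, subadditivity alone requires $\log m=\Omega(k/\log k)$.
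\end{abstract}

\maketitle

\section{Introduction}

Gomory's mixed integer cut has been a standard component of integer programming solvers since the experiments of Balas, Ceria, Cornu\'ejols, and Natraj \cite{BCCN}. It is obtained by applying one piecewise linear function to the entries of one row of a simplex tableau. The \emph{infinite group problem} of Gomory and Johnson \cite{GJ} describes the functions that can be used in this way on $k$ rows at once. They are ranked, in increasing order of strength, as \emph{valid}, \emph{minimal}, \emph{extreme}, and \emph{facets}. The survey \cite{survey} gives a full account.

Each of these properties involves infinitely many conditions. For a continuous piecewise linear function with vertices in $\frac1q\Z^k$, one can try to test them on a finer grid $\frac1{mq}\Z^k$, where they become questions about a finite group. The integer $m$ is called the \emph{oversampling factor}.

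\subsection{Recent Literature}
For one row, Gomory and Johnson \cite{GJ} related the finite and infinite problems by interpolation. Dey, Richard, Li, and Miller \cite{DRLM} characterized extremality by an infinite sequence of grids, and Basu, Hildebrand, and K\"oppe \cite{BHK1} showed that the single factor $m=4$ is enough. Any $m\ge3$ works \cite{survey}, while $m=2$ does not \cite{KZ}.

For two rows and the standard triangulation, minimality can be tested with $m=1$ \cite{BHK3}. Hildebrand, K\"oppe, and Xu \cite{HKX} proved that any $m\ge3$ decides whether a minimal function is extreme and whether it is a facet. They also showed that sums of any number of faces of this triangulation are governed by a totally unimodular matrix \cite[Lemma~3.7]{HKX}, which implies that validity can be tested with $m=1$. Thus one finite group, with $m=3$, decides all four properties.

They leave open to what extent restriction theorems hold for $k\ge3$, and they point out that a well-chosen polyhedral complex appears to be necessary \cite[Section~2.7.3]{HKX}. We are not aware of published lower bounds on $m$ for validity or minimality in this range.

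\subsection{Contributions}
We show that no choice of \emph{grid triangulation} keeps $m$ small. By this we mean a triangulation with vertex set $\Z^k$ that is invariant under integer translations and under $x\mapsto -x$; it is scaled by $\frac1q$ for use. In each case listed below, the factors that work for all $q$ are exactly the multiples of one integer $\mu$, and we bound $\mu$ as $k\to\infty$. The precise statement is Theorem~\ref{thm:main}.
\begin{center}
\begin{tabular}{lll}
\toprule
Property & Triangulation & Least factor $\mu$\\
\midrule
validity & any grid triangulation & $\log\mu=\Omega(2^k/k^2)$\\
validity & standard & $\log\mu=k^{(1/2+o(1))k}$\\
minimality & standard & $\log\mu=2^{\Theta(k)}$\\
subadditivity & any unimodular grid triangulation & $\log\mu=\Omega(k/\log k)$\\
\bottomrule
\end{tabular}
\end{center}
The obstruction begins with three rows: for $k\ge3$, no odd factor certifies validity over any grid triangulation.

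These bounds apply to any extension of the two-row theory in which one finite group decides the whole hierarchy. We do not study the test for extremality of a function that is already known to be minimal.

\subsection{Outline}
Section~\ref{sec:basic} reviews the group problem and defines what it means for a factor to certify a property. Section~\ref{sec:rigid} introduces rigid tuples and shows that a common denominator of these tuples is a sufficient factor. Section~\ref{sec:examples} constructs functions showing that it is also necessary. Section~\ref{sec:theory} contains three results on integer vectors and can be read on its own; the sources of its ideas are given there. Section~\ref{sec:main} states and proves the main result.

\section{The Infinite Group Problem}\label{sec:basic}

\subsection{Valid and minimal functions}
Let $G$ be a subgroup of $\R^k$ containing $\Z^k$, and let $f\in G\setminus\Z^k$. A \emph{solution} of the group problem $R_f(G,\Z^k)$ is a finite list $r^1,\dots,r^n\in G$, with repetitions allowed, whose sum lies in $f+\Z^k$. A function $\pi\colon G\to\R_+$ is \emph{valid} if every solution has \emph{cost} $\sum_i\pi(r^i)\ge1$. A valid function is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the midpoint of two distinct valid functions.

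\begin{theorem}[Gomory and Johnson \cite{GJ}]\label{thm:GJ}
A function $\pi\colon G\to\R_+$ is minimal if and only if it vanishes on $\Z^k$, is subadditive, and satisfies the symmetry condition $\pi(x)+\pi(f-x)=1$ for all $x\in G$.
\end{theorem}

For a $\Z^k$-periodic function that satisfies the symmetry condition, subadditivity is equivalent to the statement that all solutions with three terms have cost at least $1$.

\subsection{Triangulations and piecewise linear functions}

\begin{definition}
A \emph{grid triangulation} is a locally finite, face-to-face triangulation $\T$ of $\R^k$ with vertex set $\Z^k$ that is invariant under the maps $x\mapsto t\pm x$ for $t\in\Z^k$. It is \emph{unimodular} if every $k$-simplex has volume $1/k!$.
\end{definition}

The reflections make $\T$ compatible with the symmetry condition. Up to integer translations, $\T$ has finitely many faces. If $\T$ is unimodular, then the barycentric coordinates of a point of $\frac1m\Z^k$ are multiples of $\frac1m$.

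\begin{example}[Standard triangulation]
The hyperplanes $x_i=b$ and $x_i-x_j=b$, for $b\in\Z$, cut $\R^k$ into a unimodular grid triangulation $\K^k$, the Freudenthal--Kuhn triangulation. After the substitution $x_2\mapsto-x_2$, the complex $\frac1q\K^2$ is the complex $\mathcal P_q$ of \cite{BHK3,HKX}.
\end{example}

We write $\Pwl_q(\T)$ for the set of $\Z^k$-periodic functions that are affine on every closed face of $\frac1q\T$. These functions are continuous.

\subsection{Restriction to finite group problems}
Our starting point is the following theorem. We refer to \cite{HKX} for the definition of a facet, which we will not need.

\begin{theorem}[{\cite[Theorem~7.1]{HKX}}]
Let $m\ge3$ and $f\in\frac1q\Z^2\setminus\Z^2$, and let $\pi\in\Pwl_q(\K^2)$ be minimal. Then $\pi$ is a facet if and only if it is extreme, and this holds if and only if its restriction to $\frac1{mq}\Z^2$ is extreme.
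\end{theorem}

Validity, minimality, and subadditivity always pass from $\R^k$ to a grid containing $f$. We are concerned with the opposite direction.

\begin{definition}
A positive integer $m$ \emph{certifies validity over} $\T$ if the following holds for all $q\ge1$, all $f\in\frac1q\Z^k\setminus\Z^k$, and all $\pi\in\Pwl_q(\T)$: whenever the restriction of $\pi$ is valid for $R_f(\frac1{mq}\Z^k,\Z^k)$, the function $\pi$ is valid for $R_f(\R^k,\Z^k)$. Certifying \emph{minimality} and certifying \emph{subadditivity} are defined in the same way.
\end{definition}

\section{Rigid Tuples and Their Denominators}\label{sec:rigid}

Throughout, $\T$ is a grid triangulation of $\R^k$. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$I(x)$ & the smallest face of $\T$ containing $x$\\
$L(x)$ & the linear space parallel to the affine hull of $I(x)$\\
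$F(I_1,\dots,I_n,t)$ & the polytope $\{(x^1,\dots,x^n)\in I_1\times\dots\times I_n:\sum_ix^i=t\}$\\
$\mu_3(\T)$, $\mu_\infty(\T)$ & common denominators, see Definition~\ref{def:rigid}\\
$\hat g$ & the piecewise linear interpolant over $\T$ of $g\colon\Z^k\to\R$\\
$e^j$ & the $j$th unit vector\\
\bottomrule
\end{tabular}
\medskip
\caption{Notation.}\label{tab}
\end{table}

\subsection{General triangulations}
For $n=3$, the polytopes $F$ are, up to signs, those attached to the 7-tuples of \cite{HKX}. Over $\K^2$ they are integral. We measure how far they are from being integral in general.

\begin{definition}\label{def:rigid}
A tuple $(x^1,\dots,x^n)$ of points of $\R^k$ is \emph{rigid} if $\sum_ix^i\in\Z^k$ and the sum $L(x^1)+\dots+L(x^n)$ is direct. Its \emph{denominator} is the least integer $D\ge1$ with $Dx^i\in\Z^k$ for all $i$. Let $\mu_3(\T)$ be the least common multiple of the denominators of all rigid triples, and let $\mu_\infty(\T)$ be that of all rigid tuples.
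\end{definition}

The next lemma shows that these numbers are well defined.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item For $I_1,\dots,I_n\in\T$ and $t\in\Z^k$, every vertex of $F(I_1,\dots,I_n,t)$ is rigid.
\item A rigid tuple with sum $t$ is the only point of $F(I(x^1),\dots,I(x^n),t)$.
\item Rigid tuples are rational, have at most $k$ nonintegral entries, and have only finitely many different denominators.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $d^i\in L(x^i)$ are not all zero and have sum zero. Since $x^i$ lies in the relative interior of $I(x^i)\subseteq I_i$, both tuples $(x^i\pm\varepsilon d^i)_i$ lie in the polytope for small $\varepsilon>0$. So $(x^i)_i$ is not a vertex.

(2) For any point $(y^i)_i$ of this polytope, the vectors $y^i-x^i\in L(x^i)$ have sum zero, so they vanish.

(3) Rationality follows from (2). A nonintegral point has $L(x)\ne\{0\}$, so there are at most $k$ such entries. Deleting integral entries and translating entries by integer vectors preserve rigidity and the denominator. After these operations we may assume that $n\le k$ and $0\in I(x^i)$ for all $i$. Only finitely many choices of the faces and of $t$ remain.
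\end{proof}

For subadditivity, the following argument is the vertex test of \cite[Theorem~3.10]{BHK3}.

\begin{lemma}[Sufficient factors]\label{lem:sufficient}
Every multiple of $\mu_\infty(\T)$ certifies validity over $\T$. Every multiple of $\mu_3(\T)$ certifies subadditivity and minimality over $\T$.
\end{lemma}

\begin{proof}
Let $\mu_\infty(\T)\mid m$, and let $\pi\in\Pwl_q(\T)$ have a valid restriction. Then $\pi\ge0$ by interpolation. Given a solution $r^1,\dots,r^n$, put $t=q\sum_ir^i\in\Z^k$. The function $\sum_i\pi(y^i/q)$ is affine on $F(I(qr^1),\dots,I(qr^n),t)$, so it attains its minimum at a vertex. By Lemma~\ref{lem:rigid}, this vertex gives a solution in $\frac1{mq}\Z^k$. Hence the minimum is at least $1$.

For subadditivity, apply the same argument to $\pi(y^1/q)+\pi(y^2/q)-\pi(-y^3/q)$, which is affine on every $F(I_1,I_2,I_3,0)$. Finally, $\pi(x)+\pi(f-x)$ belongs to $\Pwl_q(\T)$, so the symmetry condition extends from $\frac1q\Z^k$ to $\R^k$. The claim on minimality now follows from Theorem~\ref{thm:GJ}.
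\end{proof}

An \emph{edge vector} of $\T$ is the difference of the endpoints of an edge. Edge vectors are primitive, because every integer point is a vertex.

\begin{lemma}[Edges]\label{lem:edges}
\begin{enumerate}
\item $\T$ has $2^k-1$ pairwise nonparallel edge vectors.
\item If some edge vectors are linearly independent over $\Q$ but dependent modulo a prime $p$, then $p\mid\mu_\infty(\T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $t\in\{0,1\}^k\setminus\{0\}$. The reflection $x\mapsto t-x$ maps the simplex $I(t/2)$ to itself and fixes none of its vertices. So it splits the vertices into pairs with sum $t$. Two such pairs would be affinely dependent. Hence $I(t/2)$ is an edge $[u,t-u]$, whose edge vector is congruent to $t$ modulo $2$. Parallel primitive vectors are congruent modulo $2$, so different $t$ give nonparallel vectors.

(2) Suppose that $\sum_ic_iv^i\in p\Z^k$, where the $v^i$ are independent edge vectors and the integers $c_i$ are not all divisible by $p$. Put $x^i=c_iv^i/p$. The line $\R v^i$ is a union of edges of $\T$, so $L(x^i)\subseteq\R v^i$. Thus $(x^i)_i$ is rigid. Its denominator is $p$ because the $v^i$ are primitive.
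\end{proof}

\subsection{Special properties of $\K^k$}
Call a $0/1$ matrix \emph{$n$-partite} if its columns can be split into $n$ groups, possibly empty, so that each row has at most one $1$ in each group. The \emph{order} of $\alpha\in\Q^r$ is the least $D\ge1$ with $D\alpha\in\Z^r$.

\begin{lemma}\label{lem:matrix}
An integer $D\ge2$ is the denominator of a rigid $n$-tuple for $\K^k$ if and only if there are an $n$-partite matrix $A$, with at most $k$ rows and linearly independent columns, and a vector $\alpha$ of order $D$ such that $A\alpha$ is integral. In this case $D$ divides every maximal minor of $A$.
\end{lemma}

\begin{proof}
A vector $d$ lies in $L(x)$ if and only if $d_j=0$ whenever $x_j\in\Z$, and $d_j=d_l$ whenever $x_j-x_l\in\Z$. So $L(x)$ has a basis consisting of the indicator vectors of the nonempty sets $\{j:x_j\in\beta+\Z\}$, for $0<\beta<1$. Given a rigid tuple, take this basis of $L(x^i)$ as the $i$th group of columns, and take the corresponding numbers $\beta$ as the entries of $\alpha$.

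Conversely, pad $A$ with zero rows so that it has $k$ rows. Let $x^i=\sum_j\alpha_jA_j$, where $A_j$ runs over the columns of group $i$. These columns have disjoint supports, so their span contains $L(x^i)$. The tuple is therefore rigid, and its denominator is the order of $\alpha$. The last assertion is Cramer's rule.
\end{proof}

\section{Functions That Pass the Finite Test}\label{sec:examples}

We now prove converses to Lemma~\ref{lem:sufficient}. It is convenient to scale by $q$. A $q\Z^k$-periodic function $g\colon\Z^k\to\R$ and a vector $t\in\Z^k\setminus q\Z^k$ define $\pi(x)=\hat g(qx)\in\Pwl_q(\T)$ and $f=t/q$. In the scaled coordinates the test grid is $\frac1m\Z^k$, and solutions are lists with sum in $t+q\Z^k$.

\begin{example}\label{ex:three}
Let $\T=\K^3$, $q=2$, and $t=(1,1,1)$, and let $m$ be odd. Put $g(u)=m$ if $u_1+u_2+u_3$ is odd, and $g(u)=0$ otherwise. A point $y\in\frac1m\Z^3$ is the average of $m$ vertices of $I(y)$, so $\hat g(y)$ is an integer of the same parity as $m(y_1+y_2+y_3)$. Every solution on the test grid therefore has odd cost, and the restriction is valid. However, the rigid triple
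\[
(\tfrac12,\tfrac12,0),\qquad(0,\tfrac12,\tfrac12),\qquad(\tfrac12,0,\tfrac12)
\]
is a solution of cost $0$.
\end{example}

In general we move the faces of a rigid tuple far apart and prescribe the function on each of them. Let $\rho\ge1$ be an integer bound on the $\ell_\infty$-diameter of the faces of $\T$. We will use the following observation repeatedly.
\begin{itemize}
\item[$(*)$] Let $U$ be a union of faces whose pairwise $\ell_\infty$-distances exceed $\rho$. If all vertices of $I(y)$ lie in $U$, then they lie in one of these faces, and so $y\in U$.
\end{itemize}

\begin{lemma}[Validity]\label{lem:nonvalid}
Let $\mu_\infty(\T)\nmid m$, let $N>k$ be an integer, and put $q=11\rho N^{k+1}$. There are $f\in\frac1q\Z^k\setminus\Z^k$ and a nonnegative $\pi\in\Pwl_q(\T)$ with $\pi(0)=0$ such that $\pi$ is valid on $\frac1{mq}\Z^k$, while some solution of $R_f(\R^k,\Z^k)$ has cost at most $k/N$.
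\end{lemma}

\begin{proof}
Choose a rigid tuple $(x^1,\dots,x^n)$, with $n\le k$, whose denominator does not divide $m$. Put $a_i=4\rho N^i$. Translate each $x^i$ by an integer vector so that $I_i=I(x^i)$ has the vertex $a_ie^1$. Let $t=\sum_ix^i$; then $0<t_1<q$. The set $U=(\{0\}\cup I_1\cup\dots\cup I_n)+q\Z^k$ satisfies the hypothesis of $(*)$.

Let $\lambda$ be the least positive barycentric coordinate of a point of $\frac1m\Z^k$, which exists by periodicity. Define $g=0$ on $q\Z^k$, $g=1/N$ on the other integer points of $U$, and $g=1/\lambda$ on all remaining integer points. By $(*)$, we have $\hat g\ge1$ on $\frac1m\Z^k\setminus U$. The solution $(x^i)_i$ has cost $n/N$.

Suppose that a solution on the test grid has cost less than $1$. Then all its terms lie in $U$. Drop the terms in $q\Z^k$ and translate the others by vectors of $q\Z^k$ into $I_1\cup\dots\cup I_n$. If $n_i$ terms lie in $I_i$, then $\sum_in_i<N$. Both $t$ and the sum of the terms have $\ell_\infty$-norm at most $N(a_n+\rho)\le5\rho N^{k+1}$. They are congruent modulo $q$, so they are equal.

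Comparing first coordinates gives $|\sum_i(n_i-1)a_i|<2\rho N$. Each $a_i$ is a multiple of $4\rho N$, so $\sum_in_iN^i=\sum_iN^i$. Uniqueness of expansions in base $N$ gives $n_i=1$ for all $i$. By Lemma~\ref{lem:rigid}(2) the solution is $(x^i)_i$, which does not lie on the test grid. This is a contradiction.
\end{proof}

Since $N$ is arbitrary, the finite test does not even guarantee validity up to a constant factor.

\begin{lemma}[Subadditivity]\label{lem:nonsub}
If $\mu_3(\T)\nmid m$, then $m$ does not certify subadditivity over $\T$.
\end{lemma}

\begin{proof}
Choose a rigid triple whose denominator does not divide $m$. Translate its entries so that $I_1=I(x^1)$ contains $10\rho e^1$, $I_2=I(x^2)$ contains $30\rho e^1$, and $x^1+x^2+x^3=0$. The face $J=-I(x^3)$ then lies within distance $3\rho$ of $40\rho e^1$.

Put $q=100\rho$. Modulo $q\Z^k$, let $g=1$ on the vertices of $I_1$ and $I_2$, let $g=2$ on the vertices of $J$, and let $g=\frac32$ elsewhere. Then $\hat g(y)+\hat g(y')\ge2\ge\hat g(y+y')$. By $(*)$, equality throughout requires $y,y'\in I_1\cup I_2$ and $y+y'\in J$, modulo $q\Z^k$. The positions of the faces force one of $y,y'$ into each of $I_1$ and $I_2$. Rigidity then gives $\{y,y'\}=\{x^1,x^2\}$ modulo $q\Z^k$.

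So all subadditivity relations on the test grid are strict. By periodicity there are finitely many of them. For small $\delta>0$, the function $\hat g-\delta$ satisfies all of them and violates the relation at $(x^1,x^2)$.
\end{proof}

A minimal function must also vanish at the origin, which limits its slopes. Over the standard triangulation we can meet this requirement with a value of $q$ that depends on neither $k$ nor $m$.

\begin{lemma}[Minimality]\label{lem:nonminimal}
Let $\mu_3(\K^k)\nmid m$ and $q=70$. There are $f\in\frac1q\Z^k\setminus\Z^k$ and $\pi\in\Pwl_q(\K^k)$ such that $\pi$ is minimal on $\frac1{mq}\Z^k$ but is not valid on $\R^k$.
\end{lemma}

\begin{proof}
Choose a rigid triple whose denominator does not divide $m$. Translate its entries so that $I_i=I(x^i)\subseteq a_ie^1+[0,1]^k$, where $(a_1,a_2,a_3)=(16,20,28)$. Let $t=x^1+x^2+x^3$, so that $64\le t_1\le67$, and let $U=(I_1\cup I_2\cup I_3)+q\Z^k$.

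\step{Construction.}
We use the norm $\|y\|=\max\{0,y_1,\dots,y_k\}-\min\{0,y_1,\dots,y_k\}$, which dominates the $\ell_\infty$-norm. On each simplex of $\K^k$ it is affine and ranges between two consecutive integers. Hence
\[
h(y)=\max_{z\in q\Z^k}\max\{0,\,1-\|y-z\|\}
\]
is piecewise linear over $\K^k$. It is $1$-Lipschitz for this norm.

Define $\chi=\frac16$ on the integer points of $U$, $\chi=\frac16-\eta$ on the other integer points with first coordinate in $[16,29]+q\Z$, and $\chi=0$ elsewhere. For $\eta=0$, the interpolant $\hat\chi$ depends only on $y_1$ and is $\frac16$-Lipschitz. Fix $0<\eta<\frac16$ so small that $\hat\chi$ is $\frac14$-Lipschitz. Then $0\le\hat\chi\le\frac16$, and by $(*)$ the value $\frac16$ is attained exactly on $U$. For $0<\delta\le1$ put
\[
\hat g(y)=\tfrac12-\tfrac12h(y)-(1+\delta)\hat\chi(y)+(1+\delta)\hat\chi(t-y)+\tfrac12h(t-y).
\]
This function is piecewise linear over $\K^k$. Its four nonconstant terms vanish unless $y_1$ lies, modulo $70$, in $[-1,1]$, $[15,30]$, $[34,52]$, and $[63,68]$, respectively. These intervals are disjoint modulo $70$. Therefore $\hat g$ is nonnegative and $\frac12$-Lipschitz, and $\hat g(y)=\frac12\|y\|$ for $\|y\|\le1$. Also $\hat g(y)+\hat g(t-y)=1$.

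The solution $(x^1,x^2,x^3)$ has cost $1-\delta/2$, so $\pi$ is not valid. By Theorem~\ref{thm:GJ}, it remains to choose $\delta$ so that every solution $(y^1,y^2,y^3)$ on the test grid has cost at least $1$.

\step{Case 1: $h(y^i)>0$ for some $i$.}
We may assume that $\|y^3\|<1$. Then
\[
\hat g(y^2)+\hat g(y^3)=\hat g(y^2)+\tfrac12\|y^3\|\ge\hat g(y^2+y^3)=1-\hat g(y^1).
\]

\step{Case 2: $h(y^i)=0$ for all $i$.}
The cost is at least $\frac32-(1+\delta)\sum_i\hat\chi(y^i)$. We claim that $\sum_i\hat\chi(y^i)<\frac12$.

Otherwise all three points lie in $U$, and we may take them in $I_1\cup I_2\cup I_3$. Their sum lies in $[48,87]\times[0,3]^{k-1}$ and is congruent to $t$ modulo $70$, so it equals $t$. The three corresponding numbers $a_i$ then add up to a multiple of $4$ within distance $3$ of $64$, hence to $64$. This forces one point into each face. By rigidity the solution is a permutation of $(x^1,x^2,x^3)$, which does not lie on the test grid. The claim follows.

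There are finitely many solutions with three terms on the test grid modulo $q\Z^k$, so one small $\delta>0$ works for all of them.
\end{proof}

\section{Underlying theory of integer vectors and their residues}\label{sec:theory}

The results of this section do not refer to the group problem.

\subsection{Vectors that remain independent modulo a prime}
We use radial isotropic position in the following form.

\begin{theorem}[Kent and Tyler \cite{KT}, Barthe \cite{Barthe}; see also \cite{Forster}]\label{thm:isotropic}
Let $E$ be a set of $N$ nonzero vectors in $\R^d$. Suppose that every subspace $V$ with $0<\dim V<d$ contains fewer than $N\dim V/d$ of them. Then there is an invertible matrix $M$ such that the unit vectors $\tilde v=Mv/\|Mv\|_2$ satisfy $\sum_{v\in E}\tilde v\tilde v^\top=\frac Nd\,\mathrm{Id}$.
\end{theorem}

The next lemma combines known ideas, and we claim no novelty for it. For $p=2$ it is the bound of Heller \cite{Heller}. For $d$ very large in terms of $p$, it follows from a theorem of Geelen, Nelson, and Walsh \cite{GNW}. We need $p$ exponential in $d$, a range in which Dadush, Eisenbrand, Pinchasi, Rothvoss, and Singer \cite{DEPRS} obtained a bound of order $d^4p$ by repeated contraction. We follow their scheme, but choose the vector to contract by inequality \eqref{eq:planes}, which is due to de Borbon and Panov \cite{dBP}.

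\begin{lemma}\label{lem:count}
Let $p$ be a prime, and let $E\subseteq\Z^d$ be a finite set of nonzero, pairwise nonparallel vectors. Suppose that every linearly independent subset of $E$ remains independent modulo $p$. Then
\[
|E|\le b(d):=(p-1)\binom d2+d.
\]
\end{lemma}

\begin{proof}
Write $N=|E|$ and use induction on $d$. The case $d=1$ is clear. For $d=2$, the vectors give distinct points of the projective line over $\Fp$, so $N\le p+1=b(2)$. Let $d\ge3$.

Suppose first that a subspace $V$ with $0<\dim V<d$ contains at least $N\dim V/d$ of the vectors. We may assume that they span $V$. The induction hypothesis applies in the lattice $V\cap\Z^d$ and gives $N/d\le b(\dim V)/\dim V\le b(d)/d$.

Otherwise Theorem~\ref{thm:isotropic} applies, and $\sum_{u,v\in E}\langle\tilde u,\tilde v\rangle^2=N^2/d$. Let $P$ run over the planes spanned by two vectors of $E$, and put $n_P=|E\cap P|$. The matrix $\sum_{v\in E\cap P}\tilde v\tilde v^\top$ is symmetric, of rank $2$, and has trace $n_P$. So the trace of its square, which is $\sum_{u,v\in E\cap P}\langle\tilde u,\tilde v\rangle^2$, is at least $n_P^2/2$. Each pair $u\ne v$ lies in exactly one plane. Removing the diagonal terms and summing over $P$ gives
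\begin{equation}\label{eq:planes}
\sum_Pn_P(n_P-2)\le2\Bigl(\frac{N^2}d-N\Bigr).
\end{equation}
Hence some $v\in E$ has $\sum_{P\ni v}(n_P-2)\le2N/d-2$. Since $\sum_{P\ni v}(n_P-1)=N-1$, at least $N(1-2/d)+1$ of the planes contain $v$.

From each of these planes choose one vector of $E\setminus\{v\}$, and map the chosen vectors to $\Z^d/(\R v\cap\Z^d)\cong\Z^{d-1}$. The images are nonzero and pairwise nonparallel. If some of the images are independent, then their preimages together with $v$ are independent, and hence independent modulo $p$. So these images are independent modulo $p$. By induction, $N(1-2/d)+1\le b(d-1)$, which rearranges to $N\le b(d)$.
\end{proof}

\subsection{Small systems of equations with prescribed torsion}
We encode the computation of an integer as a system of equations with coefficients $0$ and $1$. Systems of logarithmic size that detect a given modulus are familiar from rectification in additive number theory \cite{BLR} and from Latin trades \cite{Szabados}. Shah \cite{Shah} showed that all integers up to order $2^k/k$ are determinants of $k\times k$ matrices with entries $0$ and $1$. We need only divisibility, and this lets us go almost as far as Hadamard's bound. We rely on two known results.

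\begin{theorem}[Brauer \cite{Brauer}]\label{thm:brauer}
For each integer $D\ge2$ there is a sequence $1=c_0,c_1,\dots,c_\ell=D$ in which every term after the first is the sum of two earlier, possibly equal, terms, and $\ell\le(1+o(1))\log_2D$ as $D\to\infty$.
\end{theorem}

\begin{theorem}[Alon and V\~u \cite{AV}]\label{thm:AV}
The largest absolute value of an entry of the inverse of an invertible $d\times d$ matrix with entries $0$ and $1$ is $d^{(1/2+o(1))d}$.
\end{theorem}

\begin{lemma}\label{lem:systems}
\begin{enumerate}
\item For each $D\ge2$ there are a $3$-partite matrix $A$, with independent columns and at most $(3+o(1))\log_2D$ rows, and a vector $\alpha$ of order $D$ such that $A\alpha$ is integral.
\item For large $k$ there are a number $X=k^{(1/2+o(1))k}$ and a positive integer $\Delta\le k^{k/2}$ with the following property. For every prime $p<X$ with $p\nmid\Delta$, some $0/1$ matrix with at most $k$ rows has columns that are independent over $\Q$ and dependent modulo $p$.
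\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take the sequence of Theorem~\ref{thm:brauer}, and write $c_j=c_{j'}+c_{j''}$ with $j',j''<j$. Let $A$ be the matrix of the $3\ell+3$ equations
\[
u_j+w_j=0,\quad v_j+w_j=0\quad(0\le j\le\ell),\qquad
u_{j'}+v_{j''}+w_j=0\quad(1\le j\le\ell),\qquad w_\ell=0.
\]
The letters $u,v,w$ define three groups of columns. All equations but the last are together equivalent to $u_j=v_j=-w_j=c_ju_0$ for all $j$. The last one then reads $Du_0=0$, so the columns are independent. Setting $u_0=1/D$ gives $\alpha$.

(2) Put $d=\lfloor k/(\log k)^2\rfloor$. By Theorem~\ref{thm:AV}, there are an invertible $M\in\{0,1\}^{d\times d}$ and indices $i,j$ with $\theta:=|(M^{-1})_{ij}|=d^{(1/2+o(1))d}$. Let $\Delta=|\det M|$, and write $\theta=P/Q$ in lowest terms. Hadamard's inequality gives $P,\Delta\le d^{d/2}$. Put
\[
s=\Bigl\lfloor\frac{k-2d\log_2d-2}{d+3}\Bigr\rfloor=(1-o(1))\frac kd,
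\qquad X=\theta^s=k^{(1/2+o(1))k}.
\]
Let $p<X$ be a prime that does not divide $\Delta$.

We start with one variable $z$ and repeatedly add equations and new variables. The equations will determine each variable as $cz$ for some $c\in\Z[1/\Delta]$, which we call its \emph{value}. There are two operations.
\begin{itemize}
\item For distinct old variables $w_1,\dots,w_r$, where $r\ge0$, add a variable $w$ and the equation $w+w_1+\dots+w_r=0$. Thus negation, or the value $0$, costs one equation. A sum of distinct variables costs two. Doubling costs three, since we can form two negated copies and negate their sum.
\item For an old variable $w$, add a vector $u$ of $d$ variables and the equations $Mu+we^j=0$. Then $u_i=\pm\theta w$. So multiplication by $\theta$ costs at most $d+1$ equations.
\end{itemize}

First create variables whose values are the powers of $2$ up to $P$. This takes at most $3\log_2P\le2d\log_2d$ equations. Next define $n_0=p$ and $n_{l+1}=\lfloor n_l/\theta\rfloor$. Then $n_s=0$, and
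\[
Qn_l=\theta\cdot Qn_{l+1}+\gamma_l,\qquad\text{where }\gamma_l=Qn_l-Pn_{l+1}\in\{0,\dots,P-1\}.
\]
Each $\gamma_l$ is a sum of distinct stored powers of $2$. So we can pass from the value $Qn_{l+1}$ to the value $Qn_l$ with at most $d+3$ equations. Starting from the value $0$, we reach a variable of value $Qp$. Add a final equation setting this variable to zero.

The system has at most $2d\log_2d+s(d+3)+2\le k$ equations, with coefficients $0$ and $1$. Over $\Q$, the final equation forces $z=0$, so only the trivial solution exists. Over $\Fp$, the values of the variables form a solution with $z=1$.
\end{proof}

\subsection{Carries}
A \emph{transversal} in $(\Z/p^2\Z)^k$ is a set with exactly one element in each residue class modulo $p$. Counting zero sums in transversals is a form of the carries problem; see \cite{Shao}. For $p=2$, the next lemma is the exponential decay for the repeated GHZ game, which Braverman, Khot, and Minzer \cite{BKM} proved using the Balog--Szemer\'edi--Gowers theorem. To make the bound uniform in $p$, we add Bukh's idea of treating a dilation through its binary expansion \cite{Bukh}.

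We use three standard facts about nonempty finite subsets of an abelian group \cite[Chapters~2 and~6]{TV}. Here $aA$ is an $a$-fold sumset and $a\cdot A=\{ax:x\in A\}$.
\begin{itemize}
\item (Balog--Szemer\'edi--Gowers) There is an absolute constant $C_0$ such that, if $K\ge2$ and $x_1+x_2=x_3+x_4$ has at least $|A'|^3/K$ solutions in $A'$, then some $A\subseteq A'$ has $|A|\ge K^{-C_0}|A'|$ and $|A+A|\le K^{C_0}|A|$.
\item (Pl\"unnecke--Ruzsa) If $|A+A|\le H|A|$, then $|aA-bA|\le H^{a+b}|A|$.
\item (Ruzsa covering) Any $S$ is covered by at most $|S+A|/|A|$ translates of $A-A$.
\end{itemize}

\begin{lemma}\label{lem:carries}
There is an absolute constant $C$ with the following property. Let $p$ be a prime, let $K\ge2$, and let $A_1,A_2,A_3$ be transversals in $(\Z/p^2\Z)^k$. If at least $p^{2k}/K$ triples in $A_1\times A_2\times A_3$ have sum zero, then $k\le C\log K$.
\end{lemma}

\begin{proof}
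By Cauchy--Schwarz, the equation $x+y=x'+y'$ has at least $p^{3k}/K^2$ solutions with $x,x'\in A_1$ and $y,y'\in A_2$. Applying Cauchy--Schwarz to $x-x'=y'-y$ shows that it has at least as many solutions within one of the sets $A_1,A_2$. With $H=K^{2C_0}$, we obtain a subset $A$ of a transversal such that $|A|\ge p^k/H$ and $|A+A|\le H|A|$.

Put $B=A-A$. Since $|3B+A|\le H^7|A|$, we have $3B\subseteq W+B$ for a set $W$ with $|W|\le H^7$. If $a\cdot B\subseteq Y+B$ and $\epsilon\in\{0,1\}$, then
\[
(2a+\epsilon)\cdot B\subseteq2\cdot Y+3B\subseteq2\cdot Y+W+B.
\]
Following the binary digits of $p$, we cover $p\cdot B$, and hence $p\cdot A$, by at most $H^{7\log_2p}$ translates of $B$. As $|A+B|\le H^3|A|$, this gives $|A+p\cdot A|\le H^{7\log_2p+3}|A|$.

On the other hand, the elements of $A$ are distinct modulo $p$, so $x+px'$ determines $x,x'\in A$. Thus $|A+p\cdot A|=|A|^2$. We conclude that $p^k\le H|A|\le H^{11\log_2p}$, that is, $k\le11\log_2H$.
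\end{proof}

\section{Proof of main result}\label{sec:main}

In the following theorem, asymptotic statements refer to $k\to\infty$, and all implied constants are absolute.

\begin{theorem}[Main Result]\label{thm:main}
Let $k\ge3$, and let $\T$ be a grid triangulation of $\R^k$.
\begin{enumerate}
\item A factor $m$ certifies validity over $\T$ if and only if $\mu_\infty(\T)\mid m$. It certifies subadditivity over $\T$ if and only if $\mu_3(\T)\mid m$. It certifies minimality over the standard triangulation if and only if $\mu_3(\K^k)\mid m$.
\item Every prime $p$ with $(p-1)\binom k2+k<2^k-1$ divides $\mu_\infty(\T)$. In particular, $\mu_\infty(\T)$ is even and
\[
\log\mu_\infty(\T)=\Omega(2^k/k^2).
\]
\item For the standard triangulation, $\mu_3(\K^3)=\mu_\infty(\K^3)=2$, and
\[
2^{(1/3-o(1))k}\le\log\mu_3(\K^k)\le O(3^{k/2}),\qquad
\log\mu_\infty(\K^k)=k^{(1/2+o(1))k}.
\]
\item There is an absolute constant $c>0$ such that, if $\T$ is unimodular, every prime $p\le ck/\log k$ divides $\mu_3(\T)$. In particular, $\log\mu_3(\T)=\Omega(k/\log k)$ for unimodular $\T$.
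\end{enumerate}
\end{theorem}

\begin{proof}
We use Chebyshev's estimates: for $X\ge2$, both $\sum_{p\le X}\log p$ and the logarithm of the least common multiple of the positive integers up to $X$ are $\Theta(X)$.

\step{Step 1: Characterize the factors.}
Sufficiency in (1) is Lemma~\ref{lem:sufficient}. Necessity follows from Lemmas~\ref{lem:nonvalid}, \ref{lem:nonsub}, and~\ref{lem:nonminimal}.

\step{Step 2: Validity over an arbitrary grid triangulation.}
Let $p\nmid\mu_\infty(\T)$ be a prime. By Lemma~\ref{lem:edges}, there are $2^k-1$ edge vectors that satisfy the hypotheses of Lemma~\ref{lem:count}. Hence $2^k-1\le(p-1)\binom k2+k$. This proves the first claim of (2). It covers $p=2$, because $\binom{k+1}2<2^k-1$ for $k\ge3$. Chebyshev's estimate gives the lower bound.

\step{Step 3: The standard triangulation.}
By Lemma~\ref{lem:matrix}, the denominator of a rigid tuple divides a nonzero determinant of a $0/1$ matrix of size at most $k$. By Hadamard's inequality it is at most $k^{k/2}$. For a rigid triple each row has at most three ones, so the denominator is at most $3^{k/2}$. This gives both upper bounds in (3). For $k=3$ these determinants have absolute value at most $2$, and Example~\ref{ex:three} has a rigid triple with denominator $2$.

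By Lemmas~\ref{lem:matrix} and~\ref{lem:systems}(1), every integer $D\le2^{(1/3-o(1))k}$ divides $\mu_3(\K^k)$. This gives the lower bound for $\mu_3(\K^k)$.

Every nonzero $0/1$ vector is an edge vector of $\K^k$. So Lemmas~\ref{lem:edges}(2) and~\ref{lem:systems}(2) give
\[
\log\mu_\infty(\K^k)\ge\sum_{p<X}\log p-\log\Delta=k^{(1/2+o(1))k}.
\]

\step{Step 4: Subadditivity over a unimodular triangulation.}
Let $\T$ be unimodular, and let $p\nmid\mu_3(\T)$ be a prime. Choose a multiple $\mu$ of $\mu_3(\T)$ with $\mu\equiv1\pmod p$. For each $\xi\in\Fp^k$, fix $x(\xi)\in\frac1p\Z^k$ with $p\,x(\xi)\equiv\xi\pmod p$.

The barycentric coordinates of $x(\xi)$ are multiples of $\frac1p$, so $I(x(\xi))$ has at most $p$ vertices. Thus the lattice $\Lambda(\xi)=L(x(\xi))\cap\Z^k$ has rank less than $p$. Let $S(\xi)$ be the set of residues modulo $p^2$ of those vectors of $\Lambda(\xi)$ that reduce to $\xi$ modulo $p$. Then $|S(\xi)|\le p^{2p}$.

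Suppose that $\xi^1+\xi^2+\xi^3=0$, and put $x^i=x(\xi^i)$. Then $t=\sum_ix^i$ is integral. Let $(y^1,y^2,y^3)$ be a vertex of $F(I(x^1),I(x^2),I(x^3),t)$. It is rigid, so $\mu y^i\in\Z^k$. The vectors
\[
v^i=p\mu\,(x^i-y^i)
\]
therefore lie in $\Lambda(\xi^i)$, reduce to $\xi^i$ modulo $p$, and have sum zero. So $S(\xi^1)\times S(\xi^2)\times S(\xi^3)$ contains a triple with sum zero, for each of the $p^{2k}$ choices of $(\xi^1,\xi^2,\xi^3)$. In particular, no $S(\xi)$ is empty.

Form three independent random transversals, each by picking a uniformly random element of every $S(\xi)$. The expected number of triples with sum zero is at least $p^{2k}/p^{6p}$, and some choice attains this number. Lemma~\ref{lem:carries} with $K=p^{6p}$ gives $k\le6Cp\log p$. For a small enough $c$, this excludes all primes $p\le ck/\log k$. Chebyshev's estimate completes the proof of (4).
\end{proof}

\begin{remark}[Other finite groups]
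Finite groups of a different shape do not help. A group that contains $\frac1q\Z^k$ with index $m$ is contained in $\frac1{mq}\Z^k$, and the values of $q$ in Section~\ref{sec:examples} do not depend on $m$. So for these $q$ the lower bounds apply to the index of any single test group. They do not apply to tests that use many groups. For instance, the proof of Lemma~\ref{lem:sufficient} and Step~3 show that minimality over $\K^k$ can be decided by trying all $m\le3^{k/2}$.
\end{remark}

Two gaps remain. For validity, the smallest value of $\log\log\mu_\infty(\T)$ over all grid triangulations lies between $(1-o(1))k\log2$ and $(\frac12+o(1))k\log k$. For subadditivity, we have proved a doubly exponential bound only over the standard triangulation, and we do not know whether it holds over every grid triangulation.

\end{document}
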